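\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\hatZ}{\widehat{Z}}
\newcommand{\hatU}{\widehat{U}}
\newcommand{\hatz}{\hat{z}}
\newcommand{\tilz}{\tilde{z}}

\title{Error-Correcting KRAFTY: Sharp Bounds for Joint Cluster Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several datasets on the same objects may each reveal a different coarsening of one joint clustering. For two views, boundedly many balanced clusters and consistent single-view estimates, Gao, Lubberts and Pensky proved that their Khatri--Rao method, KRAFTY, makes at most as many errors as the two views together. We show that further views can correct errors instead of adding them. Suppose that any two joint clusters are separated in at least $2h-1$ views. We replace the sum of the single-view errors by
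\[
\Phi_h=\min_{0\le j<h}\ \frac{\text{sum of the single-view errors without the $j$ largest}}{h-j}.
\]
Given $h$ and a lower bound $m>2\Phi_h$ on the cluster sizes, a polynomial-time algorithm finds the number of joint clusters exactly and misclassifies at most $\Phi_h$ objects. The numbers of views and clusters are unrestricted, the errors may be adversarial, and $h-1$ unidentified views may be arbitrarily wrong. The bound is minimax, including its constant, as the number of views grows relative to $h$. The condition $m>2\Phi_h$ is sharp for identifying the number of clusters. With no condition on cluster sizes, the expected error can be kept at or below $2\Phi_h$, and this factor 2 is also sharp. We further adapt to unknown $h$, treat spectral inputs without incoherence, and show how the joint clustering repairs noisy views.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

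In multi-view clustering, each data source may distinguish some groups of objects and merge others. The finest structure supported by all sources together is the common refinement of their clusterings. \citet{GLP} estimate it by spectral clustering of the transposed Khatri--Rao product of the single-view estimates, a method they call KRAFTY. Their main result, Theorem~1, concerns two views with $\calE_1=o(n)$ and $\calE_2=o(n)$ misclassified objects and a bounded number of balanced clusters. It states that, for large $n$, the number of joint errors satisfies
\begin{equation}\label{eq:GLP}
\calE\le \calE_1+\calE_2 .
\end{equation}
They describe the method for more views, and ask whether the joint structure can be used to denoise poor inputs.

A bound of this form has two weaknesses. First, it grows with every view that is added. Second, it is never smaller than the error of the worst view. Both come from the product itself, where one wrong label makes a row orthogonal to its target. In this paper we modify the product so that it uses the redundancy among the views, and we determine how much can be gained by doing so.

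\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, and let $I(\cdot)$ be the indicator function. Row $i$ of a matrix $A$ is $A(i,:)$. The spectral norm, the Frobenius norm and the largest Euclidean row norm are $\|A\|$, $\|A\|_F$ and $\|A\|_{2,\infty}$. The Hamming distance $d_H$ counts the coordinates in which two vectors differ.

For clusterings $\hatz$ and $z$ of $[n]$, possibly with different numbers of clusters, $\err(\hatz,z)$ is the least number of misclassified objects over all one-to-one partial matchings of their labels. Equivalently, it is the least number of objects whose deletion makes the two partitions equal. It is a metric on partitions.

\subsection{The Model}\label{sec:model}

We use the model of \citet{GLP}. The joint clustering $z:[n]\to[K]$, $K\ge2$, has clusters $G_k$ of sizes $n_k\ge1$, and $\nmin=\min_k n_k$. In view $v\in[V]$, object $i$ has true label $z_v(i)=c_{z(i)}(v)$, where $c_1,\dots,c_K$ are distinct unknown vectors of length $V$. We call them codewords and set
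\[
d=\min_{k\ne l}d_H(c_k,c_l)\ge1 .
\]
Thus any two joint clusters are separated in at least $d$ views.

View $v$ supplies a symmetric matrix $M^{(v)}\in\{0,1\}^{n\times n}$ with unit diagonal. Let $J_v$ be a smallest set of objects such that
\begin{equation}\label{eq:Jv}
M^{(v)}(i,i')=I\{z_v(i)=z_v(i')\}\quad\text{for all } i,i'\notin J_v,
\end{equation}
and let $\calE_v=|J_v|$. The main case is that of \emph{label inputs}: the view provides an estimate $\hatz_v$ with binary membership matrix $\hatZ^{(v)}$, and $M^{(v)}=\hatZ^{(v)}(\hatZ^{(v)})^\top$. Then $\calE_v=\err(\hatz_v,z_v)$, as in \eqref{eq:GLP}. Spectral inputs are covered in Section~\ref{sec:spectral}. We assume nothing about how the errors arise.

For a nonnegative vector $e$ with ordered entries $e_{(1)}\ge e_{(2)}\ge\cdots$, define the trimmed sum
\begin{equation}\label{eq:Phi}
\Phi_h(e)=\min_{0\le j<h}\ \frac{1}{h-j}\sum_{v>j}e_{(v)},\qquad \Phi_h=\Phi_h(\calE_1,\dots,\calE_V).
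\end{equation}
Then $\Phi_1=\sum_v\calE_v$ and $\Phi_h\le\Phi_1/h$. Moreover, $\Phi_h$ is at most the total error outside the $h-1$ worst views.

As an example, take four clusters of 250 objects and five binary views, with codewords $00000$, $11100$, $00111$ and $11011$, so that $d=3$. Suppose that one estimated view cuts every joint cluster in half. Even if the other four are exact, the Khatri--Rao product has eight equal nonzero singular values, although $K=4$. If the other views make 10 errors each, the sum of the errors is $540$, whereas $\Phi_2=40$. As a second example, let every view make $\varepsilon n$ errors and let $d\ge\delta V$. The sum is uninformative once $V\ge1/\varepsilon$, whereas $\Phi_{\lceil d/2\rceil}\le2\varepsilon n/\delta$ for all $V$.

\subsection{Related Work}

The closest work is \citet{GLP}. Common refinements are also used by \citet{Chen} for exact recovery from ordinal data, on an event where no coordinate splits a true group. Our view of clusters as codewords comes from error-correcting output codes in supervised learning \citep{DB}. There the codewords are known, and decoding to the nearest one makes at most $2\sum_v\calE_v/d$ errors \citep{GS,ASS}. Here neither the codewords nor any true labels are available. The usual analysis of approximate $k$-means \citep{LR}, applied to the concatenated membership matrices, gives a multiple of $\sum_v\calE_v/d$ when this quantity is small relative to $\nmin$. That argument loses a constant factor and charges fully for the worst views.

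Our algorithms use familiar components: co-association counts \citep{FJ}, shared neighbours \citep{JP}, core points \citep{Ester}, a $k$-modes update \citep{Huang} and random pivoting \citep{ACN}. The nearest analysis is that of \citet{BBV} and \citet{BLG}, for data that are well separated after $b$ bad objects are removed. Using two rounds of neighbourhood comparisons, \citet{BLG} build a tree, some pruning of which has at most $b$ errors if $\nmin>6b$. They also allow an intermediate class of boundary points. Our Lemma~\ref{lem:sets} gives $b\le2\Phi_h$, so their theorem would yield a pruning with at most $2\Phi_h$ errors when $\nmin>12\Phi_h$. We obtain a single partition and the sharp constants by working with two nested exceptional sets.

Section~\ref{sec:method} gives the algorithms. Section~\ref{sec:theory} states the guarantees and the lower bounds, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

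\section{Methodology}\label{sec:method}

\subsection{Error-Correcting Joint Clustering Methodology}

For label inputs, the Gram matrix of the rows of the transposed Khatri--Rao product of $\hatZ^{(1)},\dots,\hatZ^{(V)}$ is the entrywise product of $M^{(1)},\dots,M^{(V)}$. It links two objects when no view separates them. We instead link two objects when fewer than $h$ views separate them:
\begin{equation}\label{eq:A}
A_h(i,i')=I\Big[\sum_{v=1}^V\{1-M^{(v)}(i,i')\}<h\Big].
\end{equation}
So $A_1$ is the Gram matrix of KRAFTY, and $A_h$ is the entrywise maximum of the Gram matrices of all products that leave out $h-1$ views. Formula \eqref{eq:A} computes it in $O(n^2V)$ operations, without forming any product.

\subsection{Joint Clustering Algorithms}

The first algorithm takes $h$ and a lower bound $m$ on the cluster sizes. It does not need $K$.

\begin{algo}[Error-correcting KRAFTY]\label{alg:main}\leavevmode\\
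\textbf{Input:} $M^{(1)},\dots,M^{(V)}$; positive integers $h$ and $m$.\\
\textbf{Output:} a clustering $\hatz$ and its number of clusters $\widehat K$.\\
\textbf{1:} Compute $A_h$, and set $A'(i,i')=I[d_H\{A_h(i,:),A_h(i',:)\}<m]$.\\
\textbf{2:} Set $\rho(i,i')=d_H\{A'(i,:),A'(i',:)\}$. Call $i$ and $i'$ neighbours if $\rho(i,i')<m/2$. An object is a core object if it has more than $m/2$ neighbours, itself included.\\
\textbf{3:} Take as clusters the connected components of the neighbour graph on the core objects. Add each other object to the cluster of a $\rho$-nearest core object. If there is no core object, return one cluster.
\end{algo}

The running time is $O(n^2V+n^3)$. The second algorithm is for label inputs when $K$ is known, as in \citet{GLP}, but $d$ is not. It measures the fit of a clustering $\tilz$ to $A_r$ by the linear program
\begin{equation}\label{eq:LP}
\tau_r(\tilz)=\min\Big\{\sum_{i}w_i:\ w\ge0,\ \ w_i+w_{i'}\ge1\text{ whenever }A_r(i,i')\ne I\{\tilz(i)=\tilz(i')\}\Big\}.
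\end{equation}

\begin{algo}[Decoding with estimated codewords]\label{alg:adapt}\leavevmode\\
\textbf{Input:} $y_i=(\hatz_1(i),\dots,\hatz_V(i))$, $i\in[n]$; the number $K$; optionally $m$.\\
\textbf{Output:} a clustering $\hatz$.\\
\textbf{1:} If $m$ is not given, let $\hat c_1,\dots,\hat c_K$ be the $K$ most frequent vectors $y_i$ and go to Step~4.\\
\textbf{2:} For each $r\in[V]$, let $\tilz_r$ be the output of Algorithm~\ref{alg:main} with parameters $(r,m)$. Among those outputs that have exactly $K$ clusters, each larger than $m/2$, let $\tilz$ be one with the smallest $\tau_r(\tilz_r)$.\\
\textbf{3:} Let $\hat c_k(v)$ be the most frequent value of $\hatz_v$ in cluster $k$ of $\tilz$.\\
\textbf{4:} Choose $\hatz(i)$ to minimize $d_H(y_i,\hat c_k)$ over $k$.
\end{algo}

The third algorithm applies the pivot rule of \citet{ACN} to $A_h$. It needs neither $K$ nor $m$.

\begin{algo}[Random pivoting]\label{alg:pivot}\leavevmode\\
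\textbf{Input:} $M^{(1)},\dots,M^{(V)}$; a positive integer $h$.\\
\textbf{Output:} a clustering $\hatz$.\\
\textbf{1:} Choose a pivot $p$ uniformly from the remaining objects.\\
\textbf{2:} Make a cluster of all remaining $i$ with $A_h(p,i)=1$ and remove it. Repeat until no object remains.
\end{algo}

\subsection{Spectral Inputs}\label{sec:spectral}

Let view $v$ have $K_v$ true clusters of sizes $n^{(v)}_k$, the largest being $n^{(v)}_{\max}$. Let $U^{(v)}$ be its $n\times K_v$ membership matrix with the columns scaled to unit length. Suppose that we observe
\[
\hatU^{(v)}=U^{(v)}W^{(v)}+\Xi^{(v)},
\]
where $W^{(v)}$ is an unknown orthogonal matrix. For example, $\hatU^{(v)}$ may hold the leading singular vectors of a data matrix or an adjacency matrix. We then set $M^{(v)}(i,i')=1$ if $i=i'$, or if rows $i$ and $i'$ of $\hatU^{(v)}$ are nonzero and form an angle below $\pi/4$. The other entries are zero.

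\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Redundancy]\label{as:d}
The integer $h\ge1$ satisfies $2h-1\le d$.
\end{assumption}

\begin{assumption}[Cluster sizes]\label{as:m}
The integer $m$ satisfies $2\Phi_h<m\le\nmin$.
\end{assumption}

Assumption~\ref{as:d} always holds for $h=1$, and the best choice is $h=\lceil d/2\rceil$. Assumption~\ref{as:m} replaces the three conditions of balance, bounded $K$ and consistency of every view in \citet{GLP}. Those conditions give $\Phi_1=o(\nmin)$, so they imply it for large $n$ with $m=\nmin$. Our upper bounds hold for every finite $n$ and every realization of the inputs.

It is possible for every object to be mislabelled in many views. The following lemma shows that the errors of $A_h$ are nevertheless confined to two small sets.

\begin{lemma}[Two exceptional sets]\label{lem:sets}
Under Assumption~\ref{as:d}, there are sets $B\subseteq S\subseteq[n]$ with $|B|+|S|\le2\Phi_h$ such that
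\begin{equation}\label{eq:BS}
A_h(i,i')=I\{z(i)=z(i')\}\quad\text{whenever } i\notin B\text{ and } i'\notin S .
\end{equation}
In particular, $|B|\le\Phi_h$ and $|S|\le2\Phi_h$.
\end{lemma}

\subsection{Accuracy of Joint Cluster Recovery}

Our main result is the following.

\begin{theorem}[Accuracy of joint cluster recovery]\label{th:main}
Under Assumptions~\ref{as:d} and \ref{as:m}, Algorithm~\ref{alg:main} returns $\widehat K=K$ clusters, and
\begin{equation}\label{eq:main}
\err(\hatz,z)\le\Phi_h=\min_{0\le j<h}\frac{\calE_{(j+1)}+\dots+\calE_{(V)}}{h-j}.
\end{equation}
In particular, the joint clustering is perfect if all but $h-1$ of the views are perfect.
\end{theorem}

For $V=2$ and $h=1$, \eqref{eq:main} is \eqref{eq:GLP} under weaker hypotheses. Theorem~\ref{th:lower}(i) shows that the sum cannot be improved without redundancy. As soon as $d\ge3$, the bound is at most half of the sum, and it can be smaller by an arbitrarily large factor. The same bound is attainable without knowledge of $d$.

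\begin{theorem}[Unknown redundancy]\label{th:adapt}
Consider label inputs and let $h=\lceil d/2\rceil$. Algorithm~\ref{alg:adapt} satisfies $\err(\hatz,z)\le\Phi_h$ in each of the following cases:
\begin{itemize}
\item[(i)] $m$ is not given and $2\sum_v\calE_v<\nmin$;
\item[(ii)] $m$ is given and $4\Phi_h<m\le\nmin$.
\end{itemize}
\end{theorem}

\begin{remark}
Case (i) uses the same input as KRAFTY and contains the setting of \eqref{eq:GLP}. In case (ii), some information beyond $K$ is necessary. Suppose that $N>8$ objects are observed as $000$, another $N$ as $100$, and one as $111$. These data fit the codewords $\{000,111\}$ with $\Phi_2=0$ and $\nmin=1$. They also fit $\{000,100\}$ with $\Phi_1=2$ and $\nmin=N$. Both explanations have $K=2$, but their clusterings are at distance $N$.
\end{remark}

Dropping Assumption~\ref{as:m} altogether costs a factor of two.

\begin{theorem}[Arbitrary cluster sizes]\label{th:pivot}
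Under Assumption~\ref{as:d} alone, Algorithm~\ref{alg:pivot} satisfies $\EE\,\err(\hatz,z)\le2\Phi_h$, where the expectation is over the pivots.
\end{theorem}

We next turn to spectral inputs.

\begin{corollary}[Recovery on the basis of $\hatU^{(v)}$]\label{cor:U}
In the setting of Section~\ref{sec:spectral}, let $e_v=0$ if $7n^{(v)}_{\max}\|\Xi^{(v)}\|_{2,\infty}^2<1$, and $e_v=7n^{(v)}_{\max}\|\Xi^{(v)}\|_F^2$ otherwise. Then $\calE_v\le e_v$. Hence Theorems~\ref{th:main} and \ref{th:pivot} hold with $\Phi_h(e)$ in place of $\Phi_h$.
\end{corollary}

For instance, if $n^{(v)}_{\max}\le Cn/K_v$ for all $v$, then Algorithm~\ref{alg:pivot} gives
\[
n^{-1}\,\EE\,\err(\hatz,z)\le14\,C\,\Phi_h\big(\|\Xi^{(1)}\|^2,\dots,\|\Xi^{(V)}\|^2\big).
\]
The consistency and perfect recovery in Theorems~2 and 3 of \citet{GLP} are therefore achievable without incoherence, bounded $K$ or balanced joint clusters, and with $h-1$ embeddings left unrestricted.

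The joint clustering can also be used to denoise the views, as \citet{GLP} asked.

\begin{corollary}[Repairing a view]\label{cor:repair}
For label inputs, let $\hatz$ be as in Theorem~\ref{th:main} or \ref{th:adapt}. Let $\check z_v(i)$ be the most frequent value of $\hatz_v$ in the cluster of $\hatz$ containing $i$. If $|J_v\cap G_k|<(n_k-\Phi_h)/2$ for all $k$, then $\err(\check z_v,z_v)\le\Phi_h$.
\end{corollary}

So if $\Phi_h=o(\nmin)$, a view that mislabels $49\%$ of every joint cluster becomes consistent after repair.

\subsection{Estimating the Number of Joint Clusters}

By Theorem~\ref{th:main}, the estimate $\widehat K$, as a function of $m$, equals $K$ throughout $(2\Phi_h,\nmin]$. This plateau plays the role of the elbow in Theorems~5 and 6 of \citet{GLP}, and it survives in the example of Section~\ref{sec:model}, where the elbow is misplaced. The strict inequality in Assumption~\ref{as:m} cannot even be relaxed to a weak one.

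\begin{theorem}[Sharp threshold for the number of joint clusters]\label{th:K}
For every $h\ge1$ and every even $m\ge2$, there are two configurations with identical label inputs, one with $K=2$ and one with $K=3$, both of which satisfy $2h-1\le d$ and $2\Phi_h\le m\le\nmin$.
\end{theorem}

\subsection{Optimality of the Error Bounds}

Fix $h$, $m$ and integers $e_1\ge\dots\ge e_V\ge0$. Consider all configurations with $V$ label inputs, any $n$ and $K$, $d\ge2h-1$, $\nmin\ge m$, and $\calE_{(v)}\le e_v$ for all $v$. Let
\[
R=\inf_{\hatz}\ \sup\ \EE\,\err(\hatz,z)
\]
be the minimax risk over this class, with randomized estimators allowed. Theorem~\ref{th:main} gives $R\le\lfloor\Phi_h(e)\rfloor$ whenever $2\Phi_h(e)<m$.

\begin{theorem}[Optimality of the trimmed sum]\label{th:lower}
The following hold for every $m$, even if the estimator is given the codewords.
\begin{itemize}
\item[(i)] If $h=1$, then $R=\sum_v e_v$.
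\item[(ii)] For every integer $L$ with $2\le L\le V/h$,
\[
R\ge\Big(1-\frac1L\Big)\Big\lfloor\Big(1-\frac{Lh}{V}\Big)\Phi_h(e)\Big\rfloor .
\]
If also $e_v=0$ for $v>V/L$, then $R\ge(1-1/L)\lfloor\Phi_h(e)\rfloor$.
\end{itemize}
\end{theorem}

Taking $L=\lfloor(V/h)^{1/2}\rfloor$, we obtain for every sequence of error profiles
\[
R=\{1+o(1)\}\,\Phi_h(e)\qquad\text{if } V/h\to\infty,\quad \Phi_h(e)\to\infty,\quad 2\Phi_h(e)<m .
\]
Already for $V\ge3h$, the choice $L=2$ gives $R\ge\lfloor\Phi_h(e)/3\rfloor/2$. The last statement of the theorem shows that $\lfloor\Phi_h(e)\rfloor$ is exactly the smallest valid bound that depends only on $h$ and the nonzero $e_v$.

Finally, the factor lost in Theorem~\ref{th:pivot} is unavoidable.

\begin{theorem}[Optimality of the factor two]\label{th:two}
For every $\eta>0$ and every estimator, randomized or not, there is a configuration with binary label inputs, equal joint cluster sizes and $d=3$ for which $\EE\,\err(\hatz,z)>(2-\eta)\Phi_2$.
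\end{theorem}

\section{Discussion}\label{sec:discussion}

The sum of the single-view errors is the minimax error when two joint clusters may differ in only one view. With redundant views it is replaced by the trimmed sum $\Phi_h$. In the regime of Theorem~\ref{th:lower}, and once all clusters are larger than $2\Phi_h$, ignorance of the codewords and of their number has no first-order cost.

Some constants remain open. When $V/h$ is bounded, the constant in \eqref{eq:main} need not be optimal: for $V=d=3$ and equal errors, any single view makes $2\Phi_2/3$ errors. We proved that Assumption~\ref{as:m} is sharp for identifying $K$, but not that it is the weakest condition for \eqref{eq:main}. We do not know whether the constant 4 in Theorem~\ref{th:adapt} can be lowered to 2, or whether the factor in Theorem~\ref{th:pivot} is sharp for each $h\ge3$. All of our bounds concern worst-case errors, and the algorithms have yet to be compared on data.

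\appendix
\section{Proofs of the Statements in the Paper}

We write $\Phi=\Phi_h$. Fix $j$ attaining the minimum in \eqref{eq:Phi}, and let $F$ consist of $j$ views with the largest errors. Put $g=h-j\ge1$ and $t_i=|\{v\notin F:i\in J_v\}|$. Then
\begin{equation}\label{eq:trim}
\sum_{i=1}^n t_i=g\Phi,\qquad \calE_v\le\Phi\quad\text{for } v\notin F .
\end{equation}
The equality restates the choice of $j$, and it gives the inequality when $g=1$. When $g\ge2$, minimality gives $\sum_{v>j+1}\calE_{(v)}\ge(g-1)\Phi$. Subtracting this from $\sum_{v>j}\calE_{(v)}=g\Phi$ yields $\calE_{(j+1)}\le\Phi$.

\subsection{Proof of Lemma~\ref{lem:sets}}

By \eqref{eq:Jv}, the entry $M^{(v)}(i,i')$ is wrong in at most $j+t_i+t_{i'}$ views. Suppose that $t_i+t_{i'}\le g-1$, so that at most $h-1$ views are wrong. If $z(i)=z(i')$, the sum in \eqref{eq:A} is at most $h-1$. Otherwise it is at least $d-(h-1)\ge h$. In both cases $A_h(i,i')=I\{z(i)=z(i')\}$.

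The rest is a threshold form of the half-integrality of fractional vertex covers \citep[see][]{NT}. Let $N_s=\{i:t_i\ge s\}$. By \eqref{eq:trim},
\[
\sum_{s=1}^g\big(|N_s|+|N_{g+1-s}|\big)=2\sum_i\min(t_i,g)\le2g\Phi .
\]
Hence $|N_s|+|N_{g+1-s}|\le2\Phi$ for some $s\in[g]$, and by symmetry we may take $s\le g+1-s$. Set $S=N_s$ and $B=N_{g+1-s}\subseteq S$. If $i\notin B$ and $i'\notin S$, then $t_i+t_{i'}\le(g-s)+(s-1)=g-1$, which proves \eqref{eq:BS}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Take $B$ and $S$ from Lemma~\ref{lem:sets}. By Assumption~\ref{as:m}, $|S|<m$ and $|B|<m/2$.

Let $i,i'\notin B$. By \eqref{eq:BS}, outside the columns in $S$, the rows $A_h(i,:)$ and $A_h(i',:)$ equal the indicators of $G_{z(i)}$ and $G_{z(i')}$. Their distance is thus at most $|S|<m$ if $z(i)=z(i')$, and at least $2m-|S|>m$ otherwise. Therefore
\[
A'(i,i')=I\{z(i)=z(i')\}\quad\text{for all } i,i'\notin B .
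\]
Repeating the argument for the rows of $A'$, with $B$ in place of $S$, gives for $i,i'\notin B$
\begin{equation}\label{eq:rho}
\rho(i,i')\le|B|<\frac m2\ \text{ if } z(i)=z(i'),\qquad
\rho(i,i')\ge2m-|B|>\frac{3m}2\ \text{ otherwise}.
\end{equation}

Each set $G_k\setminus B$ has more than $m/2$ elements, and they are pairwise neighbours. So they are core objects and lie in one component. Every core object has more than $m/2>|B|$ neighbours, hence a neighbour in some $G_k\setminus B$. Call such a $k$ a type of the object.

Suppose that two core objects, equal or neighbouring, have types $k\ne l$. By the triangle inequality, some element of $G_k\setminus B$ is then at $\rho$-distance less than $3m/2$ from some element of $G_l\setminus B$. This contradicts \eqref{eq:rho}. Thus each core object has one type, and the type is constant on components. Since all core objects of type $k$ are linked to $G_k\setminus B$, there are exactly $K$ components, and the $k$th contains $G_k\setminus B$. It follows that $\hatz$ and $z$ agree outside $B$, so $\err(\hatz,z)\le|B|\le\Phi$. \qed

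\subsection{Proof of Theorem~\ref{th:adapt} and Corollary~\ref{cor:repair}}

Relabel each $\hatz_v$ injectively so that it equals $z_v$ outside $J_v$. This does not affect the algorithm. We need two lemmas.

\begin{lemma}\label{lem:mode}
Let $\tilz:[n]\to[K]$ differ from $z$ at $N$ objects. If $2|J_v\cap G_k|+N<n_k$, then $c_k(v)$ is the unique most frequent value of $\hatz_v$ in cluster $k$ of $\tilz$.
\end{lemma}

\begin{proof}
Suppose that this cluster misses $a$ elements of $G_k$ and contains $b$ other objects, so that $a+b\le N$. The label $c_k(v)$ occurs in it at least $n_k-a-|J_v\cap G_k|$ times. All other labels together occur at most $b+|J_v\cap G_k|$ times, which is fewer.
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $P$ and $Q$ be partitions of $[n]$ into $K$ classes each. Suppose that the classes of one of them have size at least $m$, and those of the other have size greater than $m/2$. Let $u\ge0$ satisfy $\psi=\sum_iu_i<m/2$, and $u_i+u_{i'}\ge1$ whenever $i$ and $i'$ are together in $P$ and apart in $Q$. Then $\err(P,Q)\le\psi$.
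\end{lemma}

\begin{proof}
For a class $G$ of $P$, let $u(G)=\sum_{i\in G}u_i$, and let $a_G$ be the size of its largest intersection with a class of $Q$. We claim that
\begin{equation}\label{eq:uG}
u(G)\ge\min(|G|/2,\ |G|-a_G).
\end{equation}
Let $\mu$ be the least weight in $G$, attained at $i$. If $\mu\ge1/2$, the claim is clear. Otherwise, let $a\le a_G$ be the number of elements of $G$ in the $Q$-class of $i$. Then $u(G)\ge a\mu+(|G|-a)(1-\mu)$. This expression is linear in $\mu$, and equals $|G|-a$ at $\mu=0$ and $|G|/2$ at $\mu=1/2$. This proves \eqref{eq:uG}.

If $a_G>|G|/2$, call the largest intersection the majority of $G$. By \eqref{eq:uG}, it omits at most $u(G)$ elements of $G$. If $G$ has no majority, then $|G|\le2u(G)$.

Suppose first that the classes of $Q$ have size at least $m$. At most $2\psi<m$ objects lie outside the majorities, so every class of $Q$ contains a majority. Suppose instead that the classes of $P$ have size at least $m$. As $m>2\psi$, each of them has a majority, and at most $\psi<m/2$ objects lie outside the majorities. Again every class of $Q$ contains a majority.

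There are at most $K$ majorities. So in both cases every class of $P$ has one, and they match the classes of $P$ and $Q$ bijectively. This matching misclassifies at most $\sum_Gu(G)=\psi$ objects.
\end{proof}

\emph{Recovery of the codewords.} We show that, after a permutation of $[K]$,
\begin{equation}\label{eq:code}
\hat c_k(v)=c_k(v)\quad\text{for all } k\in[K],\ v\notin F .
\end{equation}
In case (i), each codeword occurs among the $y_i$ at least $\nmin-\sum_v\calE_v>\sum_v\calE_v$ times. Any other vector occurs at most $\sum_v\calE_v$ times. This gives \eqref{eq:code}.

In case (ii), put $w_i=\{I(i\in B)+I(i\in S)\}/2$, so that $\sum_iw_i\le\Phi$. If $w_i+w_{i'}<1$, then neither object is in $B$ and at least one is outside $S$. By \eqref{eq:BS}, $w$ is therefore feasible in \eqref{eq:LP} for $r=h$ and any clustering that agrees with $z$ outside $B$. By the proof of Theorem~\ref{th:main}, $\tilz_h$ is such a clustering, and it has $K$ clusters larger than $m/2$. So Step~2 has a candidate, and the selected clustering $\tilz=\tilz_r$ has a feasible vector $w'$ with $\sum_iw_i'\le\Phi$. Let $u=w+w'$, with total at most $2\Phi<m/2$.

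Suppose that $r\ge h$, and consider a pair that is together in $z$ and apart in $\tilz$. If its entry in $A_h$ is 0, then $w_i+w_{i'}\ge1$. If that entry is 1, so is its entry in $A_r$, and $w_i'+w_{i'}'\ge1$. Thus Lemma~\ref{lem:onesided} applies with $(P,Q)=(z,\tilz)$.

Suppose that $r<h$, and consider a pair that is together in $\tilz$ and apart in $z$. If its entry in $A_h$ is 1, then $w_i+w_{i'}\ge1$. If that entry is 0, so is its entry in $A_r$, and $w_i'+w_{i'}'\ge1$. Thus the lemma applies with $(P,Q)=(\tilz,z)$.

In either case $\err(\tilz,z)\le2\Phi$. For $v\notin F$, \eqref{eq:trim} gives $2\calE_v+2\Phi\le4\Phi<\nmin$. Lemma~\ref{lem:mode} now yields \eqref{eq:code}.

\emph{Decoding.} Let $z(i)=k$ and $t_i\le g-1$. By \eqref{eq:code}, for every $l\ne k$,
\[
d_H(y_i,\hat c_k)\le j+t_i\le h-1,\qquad d_H(y_i,\hat c_l)\ge d-j-t_i\ge h .
\]
So $\hatz(i)=k$. By \eqref{eq:trim}, at most $\Phi$ objects have $t_i\ge g$. This proves Theorem~\ref{th:adapt}.

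For Corollary~\ref{cor:repair}, apply Lemma~\ref{lem:mode} to $\hatz$, with $N\le\Phi$. It gives $\check z_v(i)=c_{\hatz(i)}(v)$, which equals $z_v(i)$ whenever $\hatz(i)=z(i)$. \qed

\subsection{Proof of Theorem~\ref{th:pivot}}

Take $B$ and $S$ from Lemma~\ref{lem:sets}. For $p\ne i$, say that $p$ captures $i$ if $p$ is a pivot and $i$ joins its cluster. If $\mathcal R_s$ is the set of objects remaining at the start of round $s$, this event has probability
\[
\pi(p,i)=A_h(p,i)\ \EE\sum_{s:\ p,i\in\mathcal R_s}|\mathcal R_s|^{-1}=\pi(i,p).
\]
An object is captured at most once, so $\sum_{i\ne p}\pi(p,i)=\sum_{i\ne p}\pi(i,p)\le1$. The set $X$ of objects captured by elements of $B$ therefore satisfies $\EE|X|\le|B|$.

Let $i,i'\notin S\cup X$, with $i$ removed no later than $i'$. Let $p$ be the pivot of the cluster of $i$. Then $p\notin B$, since otherwise $i\in X$ or $i=p\in S$. As $A_h(p,i)=1$, \eqref{eq:BS} gives $z(p)=z(i)$. The object $i'$ is still present in this round, and by \eqref{eq:BS} it joins $p$ exactly when $z(i')=z(p)$. Hence $\hatz$ and $z$ induce the same partition outside $S\cup X$, and
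\[
\EE\,\err(\hatz,z)\le|S|+\EE|X|\le|S|+|B|\le2\Phi . \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:U}}

Row $i$ of $U^{(v)}W^{(v)}$ has squared length $1/n^{(v)}_{z_v(i)}$. Two such rows are equal within a cluster of view $v$, and orthogonal otherwise. Let $J=\{i:7n^{(v)}_{\max}\|\Xi^{(v)}(i,:)\|^2\ge1\}$, so that $|J|\le e_v$. Since $1/7<\sin^2(\pi/8)$, each row $i\notin J$ of $\hatU^{(v)}$ is nonzero and makes an angle below $\pi/8$ with its target. The angle between two such rows is below $\pi/4$ within a cluster, and above $\pi/2-\pi/4=\pi/4$ between clusters. So $J$ satisfies \eqref{eq:Jv}, and $\calE_v\le e_v$. The last assertion follows because $\Phi_h(\cdot)$ is nondecreasing in each argument. \qed

\subsection{Proof of Theorem~\ref{th:K}}

Let $q=2h-1$. Take $V=2q$ binary views and three groups of $m$ objects. The first group has codeword $0^q0^q$ and the third has $1^q1^q$. The second group has codeword $1^q0^q$ in one configuration, where $K=3$, and $0^q0^q$ in the other, where $K=2$. Both have $d\ge q$ and $\nmin=m$.

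All labels are observed correctly, except those of the second group in the first $q$ views. This group receives label 1 in views $1,\dots,h-1$ and label 0 in views $h,\dots,2h-2$. In view $q$, half of it receives each label. In either configuration, the errors are confined to $h-1$ views together with view $q$, and $\calE_q\le m/2$. Taking $j=h-1$ in \eqref{eq:Phi} gives $\Phi_h\le m/2$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{lemma}\label{lem:test}
Let $z^0,\dots,z^{L-1}:[n]\to[K]$, and let $\mathcal I$ be a set of $N$ objects. Suppose that $z^0(i),\dots,z^{L-1}(i)$ are distinct for $i\in\mathcal I$ and equal for $i\notin\mathcal I$. Suppose also that each label is carried by at least $2N$ objects outside $\mathcal I$, called its anchors. Then every clustering $\hatz$ satisfies
\[
\frac1L\sum_{\ell}\err(\hatz,z^\ell)\ge\Big(1-\frac1L\Big)N .
\]
\end{lemma}

\begin{proof}
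If $\err(\hatz,z^\ell)<N$, an optimal matching pairs each label with the cluster of $\hatz$ that holds more than half of its anchors. This matching is the same for all such $\ell$. Under it, at least $N-\err(\hatz,z^\ell)$ elements of $\mathcal I$ are correct for $z^\ell$, and each element of $\mathcal I$ is correct for at most one $\ell$. Hence $\sum_\ell\max\{N-\err(\hatz,z^\ell),0\}\le N$.
\end{proof}

In both constructions below, every joint cluster gets $\max(m,2N)$ anchors, observed without error. The $L$ configurations share their inputs and their codewords. Averaging Lemma~\ref{lem:test} over the randomness of the estimator then gives $R\ge(1-1/L)N$.

\emph{Part (i).} The common refinement of the $\hatz_v$ agrees with $z$ outside $\bigcup_vJ_v$, so $R\le\sum_ve_v$. For the converse, take as codewords the zero vector and the $V$ unit vectors. Let $\mathcal I$ be the disjoint union of $\mathcal I^0$ and $\mathcal I^1$, each of size $\sum_ve_v$, with all of their elements observed as the zero vector. In configuration $\ell\in\{0,1\}$, exactly $e_v$ elements of $\mathcal I^\ell$ have the $v$th unit vector as their codeword, for each $v$, and the elements of $\mathcal I^{1-\ell}$ have the zero vector. Then $\calE_v\le e_v$. With $L=2$ and $N=2\sum_ve_v$, we obtain $R\ge\sum_ve_v$.

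\emph{Part (ii).} Let $r=\lfloor V/L\rfloor\ge h$. Identify view $v+ar$ with the pair $(v,a)$, for $v\in[r]$ and $a\in\{0,\dots,L-1\}$. Put
\[
f_v=\sum_{a=0}^{L-1}e_{v+ar},\qquad N=\lfloor\Phi_h(f_1,\dots,f_r)\rfloor .
\]
The $f_v$ are nonincreasing. We first prove that $R\ge(1-1/L)N$, and may assume $N\ge1$.

Let $b$ be the number of $v$ with $f_v\ge N$. If $b<h$, then $\sum_{v>b}f_v\ge(h-b)N$ by \eqref{eq:Phi}. So, whether or not $b<h$, we have $\sum_v\min(f_v,N)\ge hN$. For $v=1,\dots,r$ in turn, write down $\min(f_v,N)$ entries of the form $(v,a)$, using $(v,a)$ at most $e_{v+ar}$ times. Deal the first $hN$ entries cyclically to the $N$ objects of $\mathcal I$, as in the wrap-around rule of \citet{McN}. Object $i$ receives a set $T_i$ of $h$ views with distinct first coordinates, and view $(v,a)$ lies in at most $e_{v+ar}$ of these sets. Let $T+\ell$ be obtained from $T$ by adding $\ell$ modulo $L$ to the second coordinates. For each $i$, the $L$ sets $T_i+\ell$ are pairwise disjoint.

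Introduce a joint cluster $(T,\ell)$ for each distinct set $T$ among the $T_i$ and each $\ell\in\{0,\dots,L-1\}$. Its label in view $x\in[V]$ is the pair $(T,I(x\in T+\ell))$. Two codewords with the same $T$ are at distance $2h$, and two with different $T$ are at distance $V\ge2h$. Object $i\in\mathcal I$ is observed with label $(T_i,0)$ in every view. In configuration $\ell$ it belongs to cluster $(T_i,\ell)$, so its label is wrong only in the views of $T_i+\ell$. Thus view $(v,a+\ell)$ has at most $e_{v+ar}$ errors, and the views beyond $rL$ have none. All $L$ configurations lie in the class, and $R\ge(1-1/L)N$.

If $e_v=0$ for $v>V/L$, then $\Phi_h(f)=\Phi_h(e)$, which gives the last statement. In general, set $e_x=0$ for $x>V$ and fix $0\le b<h$. Divide the indices $b+1,\dots,b+rL$ into $L$ consecutive runs of length $r$. The sum $\sum_{v>b}f_v$ collects the first $r-b$ terms $e_x$ of each run. Since $e$ is nonincreasing,
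\[
\sum_{v>b}f_v\ \ge\ \frac{r-b}{r}\sum_{x=b+1}^{b+rL}e_x\ \ge\ \frac{r-b}{r}\cdot\frac{rL}{V}\sum_{x=b+1}^{b+V}e_x\ \ge\ \Big(1-\frac{Lh}{V}\Big)\sum_{x>b}e_x ,
\]
where the last step uses $L(r-b)\ge L(r+1-h)>V-Lh$. Dividing by $h-b$ and minimizing over $b$ gives $\Phi_h(f)\ge(1-Lh/V)\Phi_h(e)$. \qed

\subsection{Proof of Theorem~\ref{th:two}}

Let $V=2^s-1$ with $s\ge2$. The code of \citet{Hamming} is a linear subspace of $\{0,1\}^V$ with $V+1$ cosets. Each coset has minimum distance 3, and the balls of radius one around its words partition $\{0,1\}^V$.

Let the objects be the $n=2^V$ vectors $x\in\{0,1\}^V$, with observed labels $\hatz_v(x)=x_v$. Choose a coset uniformly at random. Take its words as the codewords and the balls around them as the joint clusters. The inputs do not depend on the coset. There are $K=n/(V+1)$ clusters, and each view mislabels one object of each. Hence $\Phi_2\le VK/2<n/2$.

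For $x\ne x'$, at most two vectors are within distance one of both, and each vector is a codeword with probability $1/(V+1)$. So $x$ and $x'$ share a joint cluster with probability at most $2/(V+1)$.

Fix any clustering $\hatz$. For a cluster $Q$ of $\hatz$, let $Y_Q$ count the ordered pairs of distinct elements of $Q$ that share a joint cluster. Then $\EE Y_Q\le2|Q|^2/(V+1)$. If $Q$ meets a joint cluster in $a$ objects, then $a(a-1)\le Y_Q$, so $a\le1+Y_Q^{1/2}$. A matching uses at most $K$ clusters of $\hatz$. By Jensen's inequality,
\[
\EE\{n-\err(\hatz,z)\}\le K+\sum_Q(\EE Y_Q)^{1/2}\le n\Big\{\frac1{V+1}+\Big(\frac2{V+1}\Big)^{1/2}\Big\}.
\]
The same bound holds for a randomized estimator, by averaging. We may assume $\eta<2$. For large $s$, some coset then has $\EE\,\err(\hatz,z)\ge(1-\eta/2)n>(2-\eta)\Phi_2$. \qed

\end{document}
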